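# DIFFERENTIABLE CONVEX SPLITTINGS OF CONTINUOUS MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov's splitting method for monotone variational inequalities uses a decomposition $F=F^1+F^2$ with $-F^2$ strongly monotone. We ask whether $F^1$ can be a gradient that is as regular as $F$, so that the subproblems are differentiable convex programs. We prove that every continuous monotone mapping of $\mathbb R^n$ has such a decomposition with $F^1$ a continuous gradient. If $F$ is locally Hölder with exponent $\alpha\in(0,1)$, the gradient can be given the local modulus of continuity $r^\alpha\log^4(1/r)$. Some loss is unavoidable. For $n\ge2$ and every concave non-Lipschitz modulus, there is a monotone mapping with that modulus for which no admissible gradient has a constant multiple of it on any ball. The decompositions are obtained by an existence argument.

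## 1 INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. The variational inequality VIP$(F,C)$ asks for $x\in C$ with
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in C.$$
Solodov [14] studied methods that solve a simpler subproblem, use its solution to separate the iterate from the solution set, and then project. Two of these methods need no linesearch. The first, which corrects a proposal of Ferris and Mangasarian [9], has optimization problems as subproblems. It requires $F$ to be differentiable, and its subproblems need not be convex. The second assumes that $F=F^1+F^2$ with $-F^2$ strongly monotone, and solves a variational inequality for $F^1(\cdot)+F^2(x^k)$. It requires no derivatives, but its subproblems need not be optimization problems.

The two advantages are combined if $F^1$ is a gradient. We call a $C^1$ function $h$ a *majorant* of $F$ on an open convex set if $\nabla h-F$ is monotone there. A majorant is necessarily convex, and adding $\mu\|x\|^2/2$ to it makes $\nabla h-F$ strongly monotone with modulus $\mu$. Write $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. With $F^1=\nabla h$, the subproblem at $x$ is the strongly convex program
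$$\min_{z\in C}\ \langle F(x),z\rangle+D_h(z,x).\tag{1}$$
Its approximate solutions have the separation property observed in [14, Section 3.4].

**Lemma 1** *Let $G=\nabla h-F$ be strongly monotone with modulus $\mu>0$, and let $\rho\in[0,1)$. Suppose $x,z\in C$ satisfy*
$$\langle F(x)+\nabla h(z)-\nabla h(x)+e,\,y-z\rangle\ge0\quad\forall y\in C,\qquad\|e\|\le\rho\mu\|z-x\|.\tag{2}$$
*Then $\langle F(z),x-z\rangle\ge(1-\rho)\mu\|x-z\|^2$.*

**Proof** Take $y=x$, and note that $F(x)+\nabla h(z)-\nabla h(x)=F(z)+G(z)-G(x)$. □

Differentiability of $h$ matters here. Let $F\equiv1$, $C=[-1,1]$ and $h(x)=2|x|+x^2$. At $x=0$, with the subgradient $0$ in place of the gradient, (1) returns $z=0$, although the solution is $-1$.

If $F$ is Lipschitz, a quadratic majorant exists. If $F$ is a gradient, its potential is a majorant, and the modulus of continuity is preserved. Our question is what happens otherwise: *does a monotone mapping have a majorant whose gradient is as regular as the mapping itself?*

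We show that continuity can always be preserved. For an $\alpha$-Hölder mapping, so can every Hölder exponent below $\alpha$ (Theorem 1). On the other hand, for $n\ge2$ the Lipschitz modulus is the only concave modulus that can always be preserved up to a constant (Theorem 3).

The closest line of work goes in the opposite direction. The Asplund decomposition [1, 3] extracts from a monotone operator a subdifferential and leaves an acyclic remainder, whereas we complete the operator to a gradient. Shugart [13] recently gave two acyclic operators whose sum is a gradient. When $F$ is a gradient, our condition is relative smoothness [2, 11], and for general $F$ the mapping $\nabla h-F$ is the kernel of a warped resolvent [5]. In these algorithmic works the kernel is part of the data. We know of no earlier result on how regular it can be made for a general continuous monotone mapping.

Several tools are borrowed. The trace inequality (3) below is a real form of the $J$-equation of Kähler geometry. Collins and Székelyhidi [7] showed that solvability of that equation survives a change of the background metric within its class, and they used the Legendre transform in the toric case. Popovici [12] used a related trace argument to prove positivity of differences of classes. Lemma 2(b) is a form of the transportation formula for enlargements [6], the level-set argument in Lemma 4 is of Stampacchia's type [15], and Lemma 6 adapts the entropic barrier [4].

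Section 2 gives a general construction. Section 3 applies it to continuous and Hölder mappings and returns to the splitting method. Section 4 proves the negative result.

## 2 GENERAL FRAMEWORK

For a continuous field $G$, let $S_G$ be the symmetric part of its distributional Jacobian. By mollification, $G$ is monotone on an open convex set if and only if $S_G\succeq0$ there.

Until Section 3.3 we assume that $F$ is *uniformly continuous and strongly monotone with modulus* 1. Put
$$\omega(r)=\sup\{\|F(x)-F(y)\|:\|x-y\|\le r\},$$
so that $\omega(tr)\le(1+t)\omega(r)$. Let $Z$ be a random vector with density $k$ proportional to $\exp(-\sqrt{1+\|z\|^2})$, and define
$$F_\delta(x)=\mathbb E\,F(x+\delta Z),\qquad S_\delta=S_{F_\delta},\qquad\varepsilon(\delta)=2\,\mathbb E(\|Z\|+\|Z\|^2)\,\delta\,\omega(\delta).$$
Each $F_\delta$ is smooth with bounded Jacobian, and $F_\delta\to F$ uniformly as $\delta\to0$.

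**Lemma 2** *For all $x,x',d\in\mathbb R^n$ and $0<\delta'\le\delta$:*

(a) $I\preceq S_\delta(x)\preceq e^{\|d\|/\delta}S_\delta(x+d)$;

(b) $\langle F_\delta(x)-F_{\delta'}(x'),x-x'\rangle\ge-\varepsilon(\delta)$.

**Proof** Averaging preserves strong monotonicity, so $S_\delta\succeq I$. For $t>0$ the function $\langle F(\cdot+tv)-F(\cdot),v\rangle$ is nonnegative. Average it, use $k(z+a)\le e^{\|a\|}k(z)$, divide by $t$ and let $t\to0$. This proves (a).

Let $Z'$ be an independent copy of $Z$. Apply monotonicity to the points $x+\delta Z$ and $x'+\delta'Z'$ and take expectations. Since $\mathbb EZ=0$,
$$\begin{aligned}0\le{}&\langle F_\delta(x)-F_{\delta'}(x'),x-x'\rangle+\mathbb E\langle F(x+\delta Z)-F(x),\delta Z\rangle\\&+\mathbb E\langle F(x'+\delta'Z')-F(x'),\delta'Z'\rangle .\end{aligned}$$
Each of the last two terms is at most $\varepsilon(\delta)/2$. □

We shall use a condition stronger than majorization, because it takes divergence form after conjugation. Recall that a finite convex function $h$ has a second-order expansion almost everywhere. Its pointwise Hessian $H$ is the density of the absolutely continuous part of the positive semidefinite measure $\nabla^2h$ [8, Chapter 6]. For $c>0$, let $\mathcal A(\delta,c)$ be the class of finite convex functions on $\mathbb R^n$ such that
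$$H(x)\succ0,\qquad\operatorname{tr}\big(H(x)^{-1}S_\delta(x)\big)\le c\quad\text{for almost all }x.\tag{3}$$
By the Cauchy–Schwarz inequality, with equality at $P=H^{-1}S_\delta^{1/2}$, condition (3) is equivalent to the distributional inequalities
$$c\operatorname{tr}(P^\top\nabla^2h\,P)\ge\big(\operatorname{tr}(P^\top S_\delta^{1/2})\big)^2\quad\text{for all constant matrices }P.\tag{4}$$

The class has the following properties.

1. If $h\in\mathcal A(\delta,c)$, then $c\nabla^2h\succeq S_\delta\succeq I$, and $th\in\mathcal A(\delta,c/t)$ for $t>0$.
2. By (4), the class is closed under averages, locally uniform limits, and addition of convex functions.
3. It is closed under finite maxima. Indeed, almost everywhere the Hessian of the maximum dominates that of an active function.
4. Let $\varrho_\sigma$ be a standard even mollifier supported in the ball of radius $\sigma$. If $h\in\mathcal A(\delta,c)$, then $h*\varrho_\sigma\in\mathcal A(\delta,e^{\sigma/\delta}c)$. By Lemma 2(a), this holds for each of the translates being averaged.

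By property 1, the conjugate $h^*$ of a member of the class has a Lipschitz gradient.

**Lemma 3** *Let $\psi$ be continuous, and suppose some member of $\mathcal A(\delta,c)$ lies below $\psi$. Let $h$ be the supremum of all such members, and let $u=h^*$. Then $h\in\mathcal A(\delta,c)$, and*
$$\operatorname{div}F_\delta(\nabla u)\ge c\quad\text{almost everywhere on }\{u>\psi^*\}.$$

**Proof** The function $h$ is an increasing, locally uniform limit of finite maxima of members. Hence it is a member.

Let $u(y)>\psi^*(y)$, and suppose that $\nabla u$ is differentiable at $y$ with symmetric derivative $U$. Put $x=\nabla u(y)$. Then
$$h(x)=\langle x,y\rangle-u(y)<\psi(x),$$
and the divergence at $y$ equals $\operatorname{tr}(S_\delta(x)U)$. Assume that this number is less than $c$. Choose $W_2\succ W_1\succ U$ with $\operatorname{tr}(S_\delta(x)W_2)<c$.

Near $y$, the function $u$ lies below its second-order expansion with $U$ replaced by $W_1$. Testing $h=u^*$ at $y+W_1^{-1}d$ gives, for small $d$,
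$$h(x+d)\ge h(x)+\langle y,d\rangle+\tfrac12\langle W_1^{-1}d,d\rangle .$$
Define $q(x+d)=h(x)+\tau+\langle y,d\rangle+\tfrac12\langle W_2^{-1}d,d\rangle$. Choose a small ball about $x$, and then a small $\tau>0$. On this ball $q$ satisfies (3) and $q<\psi$, while $q<h$ near its boundary. Replacing $h$ by $\max\{h,q\}$ on the ball gives a member below $\psi$ that exceeds $h$ at $x$. This is a contradiction. □

The next lemma passes from $F_\delta$ to any finer approximation $F_{\delta'}$. The error does not depend on $\delta'$.

**Lemma 4** *Let $0<\delta'\le\delta$, $\eta,\theta>0$ and $\Gamma\ge2$. Let $g\in\mathcal A(\delta,c)$ and $b$ be convex $C^2$ functions, and put $\varphi=g+b$. Assume that $\varphi-\lambda\|x\|^2/2$ is bounded for some $\lambda>0$. Suppose that for every $x_0$ there is an ellipsoid $E$, centered at the origin, such that*
$$D_b(x_0+d,x_0)\ge2\theta\ \ (d\in\partial E),\qquad D_\varphi(x_0+d,x_0)\le\Gamma\theta\ \ (d\in2E).\tag{5}$$
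*If*
$$\eta\theta\ge13n\,\varepsilon(\delta)\log\Gamma,\tag{6}$$
*then some $h\in\mathcal A(\delta',c+\eta)$ satisfies $\varphi-\theta\le h\le\varphi$.*

**Proof** Fix $N>\lambda$ with $N(c+\eta)\ge\sup\operatorname{tr}S_{\delta'}$. Let $B_R$ be the ball of radius $R$ about the origin, and put
$$\psi_R=\varphi+N\operatorname{dist}(\cdot,B_R)^2 .$$
The function $N\|x\|^2/2-NR^2+\inf\varphi$ belongs to $\mathcal A(\delta',c+\eta)$ and lies below $\psi_R$. Let $h_R$ be the supremum given by Lemma 3 for this class and this obstacle. Since $N>\lambda$, the function $\varphi-h_R$ attains its maximum $T$ at some point $x_0$. It suffices to prove $T\le\theta$, because then $h_R$ decreases to the required function as $R\to\infty$.

Suppose $T>\theta$. Define
$$f=\varphi-\tfrac12D_b(\cdot,x_0),\qquad u=h_R^*,\qquad v=f^*,\qquad w=u-v .$$
Up to an affine function, $f=g+b/2$. Thus $f$ is a $C^2$ member of $\mathcal A(\delta,c)$. Since $\nabla^2v=(\nabla^2f)^{-1}$ at corresponding points, $\operatorname{div}F_\delta(\nabla v)\le c$. Also $f\le\psi_R$, so $v\ge\psi_R^*$. Lemma 3 therefore gives
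$$\operatorname{div}\big(F_{\delta'}(\nabla u)-F_\delta(\nabla v)\big)\ge\eta\quad\text{almost everywhere on }\{w>0\}.\tag{7}$$

We next locate the upper level sets of $w$. Let $|\cdot|$ be the norm with unit ball $E$, and $|\cdot|_*$ its dual. Put $y_0=\nabla\varphi(x_0)$ and $l(y)=\langle x_0,y\rangle-\varphi(x_0)$. Then
$$u\ge l+T,\qquad v(y)=l(y)+\sup_d\{\langle d,y-y_0\rangle-D_f(x_0+d,x_0)\}.$$
We have $\frac12D_b\le D_f\le D_\varphi$. By (5) and convexity, $D_b(x_0+d,x_0)\ge2\theta|d|$ whenever $|d|\ge1$. Consequently,
$$w(y)\ge T-\theta/4\quad\text{if }|y-y_0|_*\le\theta/4.\tag{8}$$

For any $y$, the point $x=\nabla u(y)$ satisfies
$$w(y)\le f(x)-h_R(x)\le T-\tfrac12D_b(x,x_0).$$
Hence $w\le T$, and $w(y)>T-\theta$ forces $|x-x_0|<1$. In that case,
$$u(y)\le\langle x,y\rangle-\varphi(x)+T\le l(y)+|y-y_0|_*+T .$$
By (5), we also have $v(y)\ge l(y)+2|y-y_0|_*-\Gamma\theta$. It follows that
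$$|y-y_0|_*\le(\Gamma+1)\theta\quad\text{if }w(y)>T-\theta.\tag{9}$$

For $t\in[T-\theta,T]$, the function $(w-t)_+$ is therefore Lipschitz with compact support, and it vanishes outside $\{w>0\}$. Let $m(t)$ be its integral. Multiply (7) by this function and integrate by parts. By Lemma 2(b), for almost all such $t$,
$$\begin{aligned}\eta\,m(t)&\le-\int_{\{w>t\}}\langle F_{\delta'}(\nabla u)-F_\delta(\nabla v),\nabla u-\nabla v\rangle\\&\le\varepsilon(\delta)\operatorname{vol}\{w>t\}=-\varepsilon(\delta)\,m'(t).\end{aligned}$$
Thus $m(T-\theta/2)\le e^{-\eta\theta/(2\varepsilon(\delta))}m(T-\theta)$.

Let $V$ be the volume of the ball in (8). By (8) and (9),
$$m(T-\theta/2)\ge V\theta/4,\qquad m(T-\theta)\le V\theta(4\Gamma+4)^n .$$
Hence
$$\frac{\eta\theta}{2\varepsilon(\delta)}\le\log4+n\log(4\Gamma+4)\le6n\log\Gamma,$$
contrary to (6). □

We now state the general construction.

**Construction 5** Choose $\delta_j\downarrow0$, and $\eta_j\in(0,1/2]$ with $\sum_j\eta_j<\infty$. Put $\sigma_j=\eta_j\delta_j$ and
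$$c_1=1,\qquad c_{j+1}=\frac{e^{\eta_j}c_j}{1-\eta_j}+\eta_j .$$
Start from $h_1=\lambda\|x\|^2/2$, where $\lambda=\sup\operatorname{tr}S_{\delta_1}$. Given $h_j\in\mathcal A(\delta_j,c_j)$ with $h_j-\lambda\|x\|^2/2$ bounded, proceed as follows.

*Smoothing step.* Set $g_j=h_j*\varrho_{\sigma_j}$.

*Localization step.* Choose a convex $C^2$ function $b_j$ with $b_j-\lambda\|x\|^2/2$ bounded. Set $\varphi_j=(1-\eta_j)g_j+\eta_jb_j$.

*Transfer step.* Apply Lemma 4 with $g=(1-\eta_j)g_j$, $b=\eta_jb_j$, $\eta=\eta_j$ and suitable $\theta_j,\Gamma_j$. This gives $h_{j+1}\in\mathcal A(\delta_{j+1},c_{j+1})$ with
$$\varphi_j-\theta_j\le h_{j+1}\le\varphi_j .$$

Conditions (5) and (6) will be checked for each choice of parameters. Two observations apply to both choices.

First, $\bar c=\sup_jc_j$ is finite, and $\bar c\,\nabla^2g_j\succeq S_{\delta_j}\succeq I$. If $g_j\to h$ uniformly, then $\bar c\,\nabla^2h\succeq S_F$. Thus $\bar ch$ is a majorant of $F$ as soon as it is $C^1$.

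Second, regularity of a convex function can be read from its second differences. Suppose that
$$h(x+d)+h(x-d)-2h(x)\le a\quad\text{for all }x\text{ and all }\|d\|\le r.\tag{10}$$
Then subgradients at points at distance at most $r/2$ differ by at most $2a/r$. To see this, subtract a supporting affine function at the first point. The resulting convex function takes values in $[0,a]$ on the ball of radius $r$ about that point.

## 3 SOME SPECIFIC CLASSES OF MAPPINGS

**Theorem 1** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\mu>0$.*

(a) *There is a convex $C^1$ function $h$ on $\mathbb R^n$ such that $\nabla h-F$ is strongly monotone with modulus $\mu$.*

(b) *If $F$ is locally Hölder with exponent $\alpha\in(0,1)$, then $h$ can be chosen so that on each bounded set, for some constant $L$,*
$$\|\nabla h(x)-\nabla h(y)\|\le Lr^\alpha\log^4(1/r),\qquad0<r=\|x-y\|\le1/2 .$$

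Sections 3.1 and 3.2 construct majorants under the assumptions of Section 2, and Section 3.3 completes the proof. The letter $K$ denotes constants independent of $j$.

### 3.1 CONTINUOUS MAPPINGS

The obvious choice is $b_j=g_j$, with $E$ a ball. It makes $\log\Gamma_j$ of order $\log(1/\delta_j)$, which an arbitrary modulus of continuity cannot absorb. We therefore need a function $b_j$ whose geometry is comparable with that of $g_j$, with constants depending only on $n$.

We use the following facts from [10, Section 5]. Let $Y$ have a log-concave density $f$ on $\mathbb R^n$, mean zero and identity covariance. Then, for some $a=a(n)\in(0,1)$,
$$a\le f\le1/a\ \text{ on }B_{1/9},\qquad\mathbb P(\|Y\|>t\sqrt n)\le e^{1-t}\quad(t>1).\tag{11}$$

**Lemma 6** *There is $\kappa=\kappa(n)\in(0,1)$ with the following property. Let $s,\lambda>0$, and let $g$ be a $C^2$ function with $0\preceq\nabla^2g\preceq MI$ and $|g-\lambda\|x\|^2/2|\le A$. Then there is a $C^2$ function $b$, satisfying the same two bounds, such that every $x_0$ has a centered ellipsoid $E$ with*
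$$D_b(x_0+d,x_0)\ge\kappa s\ \ (d\in\partial E),\qquad(D_b+D_g)(x_0+d,x_0)\le s/\kappa\ \ (d\in2E).$$

**Proof** Define the smooth function
$$\Lambda(y)=s\log\int\exp\big((\langle x,y\rangle-g(x))/s\big)\,dx .$$
The function $q=M\|x\|^2/2-g$ is convex. The substitution $x=z+y/M$ gives
$$\Lambda(y)-\frac{\|y\|^2}{2M}=s\log\int\exp\Big(\frac{q(z+y/M)-M\|z\|^2/2}{s}\Big)dz,$$
which is convex in $y$. Hence $\Lambda^*$ is smooth and $0\prec\nabla^2\Lambda^*\preceq MI$. Comparison with a Gaussian integral shows that $\Lambda$ is within $A$ of $\|y\|^2/(2\lambda)$ plus a constant. Thus $b=\Lambda^*+\text{const}$ satisfies both bounds for a suitable constant.

Fix $x_0$ and put $y_0=\nabla b(x_0)$. Let $X$ have density proportional to $\exp((\langle x,y_0\rangle-g(x))/s)$. Its mean is $\nabla\Lambda(y_0)=x_0$. Write $X=x_0+WY$, where $W$ is the square root of the covariance matrix. Then $Y$ and its density $f$ satisfy (11). By conjugacy,
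$$D_b(x_0+Wz,x_0)=s\,\mathcal I(z),\qquad\mathcal I(z)=\sup_\xi\{\langle\xi,z\rangle-\log\mathbb Ee^{\langle\xi,Y\rangle}\}.$$
Take $r=1/27$ and $E=WB_r$.

The tail bound and $\mathbb EY=0$ give $\log\mathbb Ee^{\langle\xi,Y\rangle}\le K(n)\|\xi\|^2$ for $\|\xi\|\le1/(2\sqrt n)$. Taking $\xi$ to be a small multiple of $z$ bounds $\mathcal I(z)$ below, for $\|z\|=r$, by a positive constant depending only on $n$.

Now let $\|z\|\le2r$. Integrating only over $z+B_r$ and using Jensen's inequality, we obtain
$$\mathbb Ee^{\langle\xi,Y\rangle}\ge a\operatorname{vol}(B_r)\,e^{\langle\xi,z\rangle}.$$
Hence $\mathcal I(z)\le-\log(a\operatorname{vol}B_r)$. Finally, $g(x_0+Wz)/s$ differs from $-\log f(z)$ by an affine function of $z$. Therefore
$$D_g(x_0+Wz,x_0)/s\le2\log f(0)-\log f(z)-\log f(-z)\le4\log(1/a).$$
A sufficiently small $\kappa$ satisfies all three estimates. □

We choose the parameters in advance. Let $\eta_1=1/2$. Given $\eta_j$, put $\Gamma_j=2/(\kappa^2\eta_j)$. Choose $\delta_j\le2^{-j}$, smaller than its predecessor, so that
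$$\eta_j^3\delta_j\ge13n\,\varepsilon(\delta_j)\log\Gamma_j .$$
This is possible because $\varepsilon(\delta)=o(\delta)$. Set
$$\theta_j=\eta_j\sigma_j=\eta_j^2\delta_j,\qquad\eta_{j+1}=\theta_j .$$
Let $b_j$ be given by Lemma 6 for $g_j$, with $s=2\theta_j/(\kappa\eta_j)$. Then (5) and (6) hold, so Construction 5 is well defined.

Let $A_j=\sup|h_j-\lambda\|x\|^2/2|$. By Lemma 6, $A_{j+1}\le A_j+\lambda\sigma_j^2/2+\theta_j$, so $A=\sup_jA_j$ is finite. For $\xi\in\partial h_j(x)$ and a unit vector $e$,
$$\langle\xi,e\rangle\le h_j(x+e)-h_j(x)\le\lambda\langle x,e\rangle+\lambda/2+2A .$$
Thus the functions $h_j-\lambda\|x\|^2/2$ have a common Lipschitz constant. Together with Lemma 6, this gives
$$\|g_j-h_j\|_\infty\le K\sigma_j,\qquad\|\varphi_j-g_j\|_\infty\le K\eta_j,\qquad\nabla^2\varphi_j\preceq(K/\sigma_j)I .$$

Since $\sigma_{j+1}\le\eta_{j+1}=\theta_j$, we have $\|\varphi_{j+1}-\varphi_j\|_\infty\le K\theta_j$. Also $\theta_{j+1}\le\theta_j/2$. Hence $\varphi_j$ and $g_j$ converge uniformly to a convex function $h$, and $\|h-\varphi_j\|_\infty\le K\theta_j$.

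For $r_j=\sigma_j\sqrt{\eta_j}$, inequality (10) therefore holds with
$$a=K\theta_j+Kr_j^2/\sigma_j\le Kr_j\sqrt{\eta_j}.$$
Subgradients of $h$ at points within $r_j/2$ of each other thus differ by at most $K\sqrt{\eta_j}$, which tends to zero. So $h$ is $C^1$, and $\bar ch$ is a majorant of $F$.

### 3.2 HÖLDER MAPPINGS

Suppose that $\omega(r)\le Kr^\alpha$ for $r\le1$. Here the obvious choice suffices. Take
$$\delta_j=2^{-j},\qquad\eta_j=(j+1)^{-\gamma},\qquad\gamma=\frac3{2+\alpha}>1,\qquad b_j=g_j .$$
Then $\varphi_j=g_j$. Let $M_j=1+\sup\|\nabla^2g_j\|$, and put
$$\Gamma_j=8\bar cM_j/\eta_j,\qquad\theta_j=13n\,\varepsilon(\delta_j)\log\Gamma_j/\eta_j .$$
Since $I/\bar c\preceq\nabla^2g_j\preceq M_jI$, condition (5) holds for the ball of radius $(4\bar c\,\theta_j/\eta_j)^{1/2}$. Condition (6) holds by definition.

The identity
$$g_{j+1}=g_j*\varrho_{\sigma_{j+1}}+(h_{j+1}-g_j)*\varrho_{\sigma_{j+1}}\tag{12}$$
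gives
$$M_{j+1}\le M_j+K\theta_j/\sigma_{j+1}^2\le M_j+K2^{(1-\alpha)j}j^{3\gamma}\log\Gamma_j.\tag{13}$$
The crude bound $\log\Gamma_j\le Kj\sqrt{M_j}$ now yields $\sqrt{M_{j+1}}\le\sqrt{M_j}+K2^j$. Hence $M_j\le K4^j$, and so $\log\Gamma_j\le Kj$.

Put $a_j=2^{-(1+\alpha)j}j^{1+\gamma}$. Returning to the definition of $\theta_j$ and summing (13), we obtain
$$\theta_j\le Ka_j,\qquad M_j\le K2^{(1-\alpha)j}j^{1+3\gamma},\qquad M_j\sigma_j^2\le Ka_j .$$
The mollifier is even, so (12) also gives
$$\|g_{j+1}-g_j\|_\infty\le\theta_j+M_j\sigma_{j+1}^2/2\le Ka_j .$$
Thus $g_j$ converges uniformly to some $h$, with $\|h-g_j\|_\infty\le Ka_j$.

For $\sigma_{j+1}\le r\le\sigma_j$, inequality (10) holds with
$$a=Ka_j\le Kr^{1+\alpha}j^{1+\gamma(2+\alpha)}\le Kr^{1+\alpha}\log^4(1/r).$$
Hence $\bar ch$ is a majorant whose gradient has the modulus stated in Theorem 1(b).

### 3.3 REMOVING THE GLOBAL ASSUMPTIONS

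**Proof of Theorem 1** Let $\chi\ge0$ be a smooth function with compact support, equal to 1 on $B_i$. Put $N=1+\max\|F\|\,\|\nabla\chi\|$ and $\tilde F(x)=\chi(x)F(x)+Nx$. Then
$$S_{\tilde F}=\chi S_F+\tfrac12(F\nabla\chi^\top+\nabla\chi F^\top)+NI\succeq I .$$
The mapping $\tilde F$ is uniformly continuous, and in case (b) it satisfies the assumption of Section 3.2. It therefore has a majorant $f_i$ of the required regularity. In the interior of $B_i$ we have $\nabla^2f_i\succeq S_F$.

Let $\{\chi_i\}$ be a locally finite smooth partition of unity subordinate to the interiors of these balls. Put $f=\sum_i\chi_if_i$. Since each $f_i$ is $C^1$,
$$\nabla^2f-S_F=\sum_i\chi_i(\nabla^2f_i-S_F)+R,$$
where $R$ is a continuous matrix function. Choose a smooth convex $\Phi$ on $[0,\infty)$ with $2\Phi'(\|x\|^2)\ge\mu+\|R(x)\|$ for all $x$. Then $h(x)=f(x)+\Phi(\|x\|^2)$ satisfies $\nabla^2h-S_F\succeq\mu I$. It has the local regularity of the $f_i$. □

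### 3.4 A SPLITTING ALGORITHM

The convergence theorem of [14] assumes a Lipschitz-type bound on $F^1$, which our $\nabla h$ need not satisfy. Continuity turns out to be enough.

**Theorem 2** *Let $F$ be continuous and monotone on $\mathbb R^n$, and suppose VIP$(F,C)$ has a solution. Let $h$ be given by Theorem 1(a), and fix $\rho\in[0,1)$, $\beta\in(0,2)$ and $x^0\in C$. Given $x^k$, let $z^k$ satisfy (2) with $x=x^k$. Stop if $z^k=x^k$, and otherwise set*
$$x^{k+1}=P_C\Big[x^k-\beta\,\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|^2}F(z^k)\Big].$$
*Then the method either stops at a solution or converges to one.*

**Proof** The exact solution of (1) satisfies (2), so $z^k$ exists. If $z^k=x^k$, then the error $e$ vanishes and $x^k$ is a solution. Otherwise, Lemma 1 and monotonicity give
$$0<(1-\rho)\mu\|x^k-z^k\|^2\le\langle F(z^k),x^k-z^k\rangle\le\langle F(x^k),x^k-z^k\rangle.\tag{14}$$
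In particular, $F(z^k)\ne0$. Every solution $\bar x$ satisfies $\langle F(z^k),z^k-\bar x\rangle\ge0$. Expanding the square, as in [14, Lemma 14.1], we obtain
$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\beta(2-\beta)\frac{\langle F(z^k),x^k-z^k\rangle^2}{\|F(z^k)\|^2}.$$
Thus $\{x^k\}$ is bounded, and by (14) so is $\{z^k\}$. The last display and (14) then imply $x^k-z^k\to0$.

Since $F$ and $\nabla h$ are continuous, passing to the limit in (2) shows that every accumulation point is a solution. The distance to such a point is nonincreasing, so the whole sequence converges to it. □

## 4 LOSS OF REGULARITY

The notation of this section is independent of Sections 2 and 3. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with
$$\omega(0)=0,\qquad\lim_{r\to0}\omega(r)/r=\infty.\tag{15}$$
The second condition excludes only the Lipschitz case. Let $\mathcal X$ be the set of monotone mappings $F:\mathbb R^2\to\mathbb R^2$ with $\|F(x)-F(y)\|\le\omega(\|x-y\|)$. It is completely metrizable under locally uniform convergence.

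**Theorem 3** *Under (15), every $F$ in a dense $G_\delta$ subset of $\mathcal X$ has the following property. If $h$ is a majorant of $F$ on an open disc $V$, then*
$$\sup_{x,y\in V,\ x\ne y}\frac{\|\nabla h(x)-\nabla h(y)\|}{\omega(\|x-y\|)}=\infty .$$

For $n>2$, the mapping $(F(x_1,x_2),0,\dots,0)$ has the same property on every ball, as is seen by restricting $h$ to a plane. In particular, the logarithmic factor in Theorem 1(b) cannot simply be deleted when $n\ge2$.

The idea is that, for a typical $F$, a majorant with too regular a gradient also majorizes a fixed larger multiple of $F$. To measure this effect, define for a continuous field $G$
$$[G]_{x,d}=\int_0^1\langle G(x+rd)-G(x-rd),d\rangle\,dr .$$
This is nonnegative if $G$ is monotone. If $G=\nabla h$, it equals $h(x+d)+h(x-d)-2h(x)$. For the rectangle with center $x$ and half-sides $\ell e_1$ and $\delta e_2$, put
$$\begin{aligned}Q(G)={}&\tfrac12\big([G]_{x,\ell e_1+\delta e_2}+[G]_{x,\ell e_1-\delta e_2}\big)-[G]_{x,\ell e_1}\\&-\tfrac12\big([G]_{x+\ell e_1,\delta e_2}+[G]_{x-\ell e_1,\delta e_2}\big).\end{aligned}$$
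The functional $Q$ is linear, and direct substitution shows that it vanishes on gradients.

Fix distinct points $p,q$. Use orthonormal coordinates in which $p=0$ and $q=(q_1,0)$ with $q_1>0$, and put $J(G)=G_1(q)-G_1(p)$. Let $0<\kappa\le1/2$, and let $k$ be a positive integer.

Define $\mathcal O(p,q,\kappa,k)$ to be the set of $F\in\mathcal X$ for which there are $\delta\in(0,1/k)$ and finitely many nonoverlapping intervals $[s_i-\ell_i,s_i+\ell_i]\subset[0,q_1]$ such that
$$\sum_i\frac{Q_i(F)}{\ell_i}>\frac\kappa{10}J(F),\qquad\sum_i\frac{\delta\,\omega(\delta)}{\ell_i}<5\kappa^2J(F).\tag{16}$$
Here $Q_i$ refers to the rectangle $[s_i-\ell_i,s_i+\ell_i]\times[-\delta,\delta]$. Note that (16) forces $J(F)>0$.

**Lemma 7** *The set $\mathcal O(p,q,\kappa,k)$ is open and dense in $\mathcal X$.*

**Proof** Openness is clear. Every $F\in\mathcal X$ is the limit, as $\gamma\downarrow0$, of
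$$F^0(x)=(1-2\gamma)(F*\varrho_\gamma)(x)+\frac{\gamma\,\omega(1)\,x}{2\sqrt{1+\|x\|^2}},$$
where $\varrho_\gamma$ is a standard mollifier. The mapping $F^0$ is smooth and Lipschitz, has modulus $(1-\gamma)\omega$, and satisfies $S_{F^0}\succ0$. It suffices to approximate one such $F^0$. Let $L_0$ be its Lipschitz constant.

Divide $[0,q_1]$ into finitely many blocks. On each block choose a constant $\tau$ with $0<\tau<\min\partial_1F_1^0(\cdot,0)$. We can do this so that the sum of $\tau$ times the length of the block exceeds $0.9\,J(F^0)$.

For small $\delta$, put $t=\omega(\delta)/(8\delta)$. On each block define $\ell$ by
$$\kappa^2\tau\ell^2=t\delta^2,\tag{17}$$
and pack into the block as many intervals of length $2\ell$ as fit. Let $s_i,\ell_i,\tau_i$ be the centers, half-lengths and constants of all these intervals. As $\delta\to0$, condition (15) gives $t\to\infty$, $\ell_i\to0$ and $\delta/\ell_i\to0$. Thus, for small $\delta$,
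$$0.45\,J(F^0)<\sum_i\tau_i\ell_i\le0.5\,J(F^0).\tag{18}$$

Let $\phi$ be the odd function equal to $\min\{r,1-r\}$ on $[0,1]$ and to zero on $[1,\infty)$. Let $\psi(r)=-(1-|r|)_+$. Define the perturbation $P=(P_1,P_2)$ by
$$P_1(x)=\kappa\sum_i\tau_i\ell_i\,\phi\Big(\frac{x_1-s_i}{\ell_i}\Big)\psi\Big(\frac{x_2}\delta\Big),\qquad P_2(x)=t\max\{-\delta,\min\{x_2,\delta\}\}.$$
Then $P\to0$ uniformly as $\delta\to0$. We check that $F^0+P$ belongs to the required set for small $\delta$.

*Monotonicity.* Outside the rectangles, $S_P\succeq0$ almost everywhere. In the $i$th rectangle, the diagonal entries of $S_{F^0+P}$ are at least $(1-\kappa)\tau_i\ge\tau_i/2$ and $t$, respectively. By (17), the off-diagonal entry has absolute value at most
$$\frac{\kappa\tau_i\ell_i}{4\delta}+L_0=\frac{\sqrt{\tau_it}}4+L_0\le\sqrt{\tau_it/2}.$$
So the Lipschitz mapping $F^0+P$ is monotone.

*Modulus.* The function $P_1$ has Lipschitz constant $O(\sqrt t)$ and supremum norm $O(\delta\sqrt t)$. The increments of $P_2$ over distance $r$ are at most $t\min\{r,2\delta\}$. By concavity of $\omega$, the increments of $P$ over distance $r$ are therefore at most
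$$\tfrac12\omega(\delta)\min\{r/\delta,1\}\le\tfrac12\min\{\omega(r),\omega(\delta)\}.$$
Choose $r_0>0$ with $L_0r\le\omega(r)/2$ for $r\le r_0$, and take $\delta$ so small that $\omega(\delta)\le\gamma\omega(r_0)$. Considering $r\le r_0$ and $r>r_0$ separately shows that $F^0+P\in\mathcal X$.

*Inequalities (16).* The field $(0,P_2)$ is a gradient, so it does not contribute to $Q_i$. Hence
$$Q_i(P)=2\kappa\tau_i\ell_i^2\int_0^1\phi(r)\big(\psi(r)-\psi(0)\big)\,dr=\frac{\kappa\tau_i\ell_i^2}4 .$$
Lipschitz continuity gives $Q_i(F^0)=O(\ell_i\delta)=o(\ell_i^2)$, uniformly in $i$. Finally, $J(P)=0$ and $\delta\,\omega(\delta)=8\kappa^2\tau_i\ell_i^2$. Both inequalities now follow from (18). □

**Proof of Theorem 3** Intersect the sets $\mathcal O(p,q,\kappa,k)$ over all distinct rational points $p,q$, all rational $\kappa\in(0,1/2]$, and all $k$. By Baire's theorem, the intersection is a dense $G_\delta$ set. Let $F$ belong to it.

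Suppose that $h$ is a majorant of $F$ on $V$ and that $\nabla h$ has modulus $L\omega$ there. We may assume $L\ge1$. Fix a rational $\kappa$ with $0<\kappa\le1/(200L)$. We claim that, for every $\lambda\ge1$,
$$\nabla h-\lambda F\text{ monotone on }V\quad\Longrightarrow\quad\nabla h-\lambda(1+\kappa/20)F\text{ monotone on }V.\tag{19}$$

Let $G=\nabla h-\lambda F$ be monotone on $V$, and take distinct rational $p,q\in V$. For large $k$, the rectangles in (16) lie in $V$. We have $Q_i(G)=-\lambda Q_i(F)$. The two diagonal terms in $Q_i(G)$ are nonnegative. Since $F$ is monotone, each vertical term satisfies
$$[G]_{x,\delta e_2}\le[\nabla h]_{x,\delta e_2}\le2L\delta\,\omega(\delta).$$
Consequently,
$$[G]_{s_ie_1,\ell_ie_1}\ge\lambda Q_i(F)-2L\delta\,\omega(\delta).$$

The function $G_1$ is nondecreasing along the segment $[p,q]$. Thus the left side is at most $\ell_i$ times the increment of $G_1$ over the $i$th interval. Dividing by $\ell_i$, summing, and using (16), we get
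$$J(G)\ge\Big(\frac{\lambda\kappa}{10}-10L\kappa^2\Big)J(F)\ge\frac{\lambda\kappa}{20}J(F).$$
This is the monotonicity inequality required in (19) for the pair $p,q$. By continuity it holds for all pairs in $V$, which proves the claim.

Starting from $\lambda=1$ and iterating (19), we find $J(\nabla h)\ge\lambda J(F)$ for arbitrarily large $\lambda$. This is impossible, because $J(F)>0$. □

## 5 CONCLUDING REMARKS

Every continuous monotone mapping of $\mathbb R^n$ is the difference of a continuous convex gradient and a continuous strongly monotone mapping. Every solvable variational inequality with such a mapping therefore admits a convergent, linesearch-free splitting method whose subproblems are differentiable convex programs. The proof gives no efficient way to compute the convex function, and we make no claim about the cost of the method.

In the Hölder scale the answer is sharp for $n\ge2$ and $0<\alpha<1$. An $\alpha$-Hölder monotone mapping has a majorant that is locally $C^{1,\beta}$ for all $\beta<\alpha$, but it may have none that is $C^{1,\alpha}$ on any ball. We have not determined the exact size of the loss. Theorem 3 shows that the extra factor must be unbounded, and Theorem 1 shows that $\log^4(1/r)$ suffices.

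## References

[1] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In *Nonlinear Functional Analysis*, Proceedings of Symposia in Pure Mathematics 18, Part 1, pages 1–9. American Mathematical Society, 1970.

[2] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42:330–348, 2017.

[3] J. M. Borwein and H. Wiersma. Asplund decomposition of monotone operators. *SIAM Journal on Optimization*, 18:946–960, 2007.

[4] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, 44:264–276, 2019.

[5] M. N. Bùi and P. L. Combettes. Warped proximal iterations for monotone inclusions. *Journal of Mathematical Analysis and Applications*, 491:124315, 2020.

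[6] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. ε-enlargements of maximal monotone operators: theory and applications. In M. Fukushima and L. Qi, editors, *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, 1999.

[7] T. C. Collins and G. Székelyhidi. Convergence of the J-flow on toric manifolds. *Journal of Differential Geometry*, 107:47–81, 2017.

[8] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[9] M. C. Ferris and O. L. Mangasarian. Error bounds and strong upper semicontinuity for monotone affine variational inequalities. *Annals of Operations Research*, 47:293–305, 1993.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

[11] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28:333–354, 2018.

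[12] D. Popovici. Sufficient bigness criterion for differences of two nef classes. *Mathematische Annalen*, 364:649–655, 2016.

[13] H. Shugart. Acyclic monotone operators are not closed under addition. arXiv:2604.22570, 2026.

[14] M. V. Solodov. A class of globally convergent algorithms for pseudomonotone variational inequalities. In M. C. Ferris, O. L. Mangasarian, and J.-S. Pang, editors, *Complementarity: Applications, Algorithms and Extensions*, Chapter 14. Kluwer, 2001.

[15] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier*, 15:189–257, 1965.
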